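# A Short Proof of the Robust Domain Adaptation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Mansour–Schain generalization bound for domain adaptation under λ-shift. One application of the Hoeffding–Azuma inequality handles the source and target samples together. The original statement omits two conditions on which its proof relies: the hypothesis must be robust, and the source sample must be large enough. We show that the statement is false without either. Our theorem holds for all sample sizes. It gives the original inequality, with its original constants, once the source sample is large enough.

## Introduction

A predictor is often trained on one population and used on another. In domain adaptation the learner receives labeled examples from a *source* distribution $Q$ and unlabeled examples from a *target* distribution $P$, and is judged on $P$. Any guarantee must relate the two distributions. The $d_A$-distance (Ben-David et al. 2007) and the discrepancy distance (Mansour, Mohri, and Rostamizadeh 2009) do so through the hypothesis class.

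Another approach starts from algorithmic robustness (Xu and Mannor 2010), which requires the loss of the learned hypothesis to vary by at most $\epsilon$ on each of $K$ cells. Mansour and Schain (2012; 2014) combined it with *λ-shift*, a limit on how far the label distribution can move within each input region $X_i$. Their main theorem asserts that, with probability at least $1-\delta$,

$$
\mathcal L_P(h)\le \epsilon+M\sqrt{\frac{2K\ln 2+2\ln\frac1\delta}{n}}+\sum_{i}T(X_i)\,l_S^\lambda(h,X_i). \tag{1}
$$

Here $S$ is the source sample, $T$ is a target sample of size $n$, $M$ bounds the loss, and $l_S^\lambda(h,X_i)$ is a worst-case loss computed from $S$. See (Redko et al. 2020) for a survey that includes this result. The single-domain robustness bound has since been sharpened (Kawaguchi et al. 2022; Than, Phan, and Vu 2024), but the only argument for (1) that we know is the original one.[^1]

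That argument works through the unobserved labels of $T$. It compares $P$ with the labeled version of $T$ by the Bretagnolle–Huber–Carol inequality. It then needs a second estimate, asserted without proof, that for large samples the labeled $T$ is a $(\lambda+\epsilon)$-shift of $S$ in every region. Our proof uses no target labels, no multinomial inequality, no concentration within individual regions, and no perturbation of $\lambda$. It bounds the error for a union of cells by a single sum with one centered term per sample point, and then integrates over level sets.

The original theorem claims (1) for every hypothesis and every source sample size. In that literal form it is false, as the last section shows. We prove the following for all robust hypotheses simultaneously.

* If $P$ is a λ-shift of $Q$, then (1) holds exactly as written once the source sample is large enough, and an explicit bound holds for every smaller sample (Theorem 1 and Corollary 1).
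* If $P$ is a λ-shift of the sample $S$, as Mansour and Schain assume when they define $l_S^\lambda$, then (1) holds for all sample sizes, with its middle term halved (Remark 1).

The ingredients are classical. A union bound over unions of cells is the usual way to prove the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner 1996, Proposition A.6.6). The λ-shifts of a distribution form a contamination neighborhood (Huber 1964), and computing worst-case expectations from level sets is standard in that setting (Huber and Strassen 1973). Conditioning on the number of points in each region comes from post-stratification (Holt and Smith 1979).

[^1]: We refer throughout to Theorem 2 of the conference version and its proof. We have not checked the text of the journal version.

## Model and Preliminaries

Let $Z=X\times Y$ be the space of labeled examples and $H$ a class of hypotheses. Each $h\in H$ has a measurable loss $l(h,z)\in[0,M]$, and $\mathcal L_P(h)=E_{z\sim P}\,l(h,z)$. The sample $S$ consists of $m$ independent draws from $Q$. The sample $T$, independent of $S$, consists of $n$ independent draws from the input marginal of $P$. Sample points are counted with multiplicity.

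Before sampling, we fix a measurable partition of $X$ into *regions* $X_1,\dots,X_{K_x}$ and of $Y$ into *classes* $Y_1,\dots,Y_{K_y}$. The $K=K_xK_y$ sets $X_i\times Y_j$ are the *cells*. We use the following notation.

* $p_i$ is the probability of $X_i$ under $P$, and $T(X_i)$ is the fraction of $T$ in $X_i$.
* $S_i$ is the part of $S$ with input in $X_i$, and $m_i=|S_i|$.
* $\rho_i$, $\tau_i$ and $\sigma_i$ are the distributions of the class index within $X_i$ under $P$, $Q$ and $S$, respectively.

The proof of Theorem 1 uses one outside result (Hoeffding 1963; Azuma 1967; see Cesa-Bianchi and Lugosi 2006, Appendix A).

**Hoeffding–Azuma inequality.** *Suppose that each term of a finite sequence $\xi_1,\xi_2,\dots$ has, conditionally on the past, mean zero and values in an interval of length $c_k$, where the $c_k$ are constants. Then for $r>0$,*
$$\Pr\Big[\sum_k\xi_k>r\Big]\le\exp\Big(-2r^2\Big/\sum_k c_k^2\Big).$$

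### Algorithmic Robustness

**Definition 1** (after Xu and Mannor 2010). *A hypothesis $h$ is $\epsilon$-robust on $S$ if $|l(h,s)-l(h,z)|\le\epsilon$ whenever $s\in S$ and $z\in Z$ lie in the same cell. An algorithm is $(K,\epsilon)$-robust, with the given partition, if its output is always $\epsilon$-robust on $S$.*

Let $l_i^j(h)$ be the largest loss of $h$ on a point of $S$ in $X_i\times Y_j$, or $M$ if there is no such point. If $h$ is $\epsilon$-robust on $S$, then

$$
l(h,z)\le l_i^j(h)+\epsilon\qquad\text{for all } z\in X_i\times Y_j. \tag{2}
$$

### λ-shift

**Definition 2** (Mansour and Schain 2012). *Let $\lambda\in[0,1]$. A distribution $\rho$ on the classes is a λ-shift of a distribution $\sigma$ if $(1-\lambda)\sigma^j\le\rho^j\le(1-\lambda)\sigma^j+\lambda$ for all $j$. We call $P$ a λ-shift of $Q$ if $\rho_i$ is a λ-shift of $\tau_i$ in every region of positive probability under both.*

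Equivalently, $\rho-(1-\lambda)\sigma$ is a nonnegative vector of total mass $\lambda$. The largest mean of a vector $w$ under a λ-shift of $\sigma$ is therefore

$$
E_{\lambda,\sigma}(w)=(1-\lambda)\,E_\sigma w+\lambda\max_j w^j. \tag{3}
$$

The quantity in (1) is
$$l_S^\lambda(h,X_i)=E_{\lambda,\sigma_i}\big(l_i^1(h),\dots,l_i^{K_y}(h)\big).$$
This is a rearrangement of the expression by which Mansour and Schain evaluate it. If $m_i=0$, it equals $M$ whatever distribution stands in for $\sigma_i$, and we take $\sigma_i=\rho_i$. If $p_i=0$, we choose $\rho_i$ arbitrarily.

## The Adaptation Bound

Fix $\delta\in(0,1)$ and write $\kappa=K\ln2+\ln\frac1\delta$. The middle term of (1) is then $M\sqrt{2\kappa/n}$.

**Theorem 1.** *Let $P$ be a λ-shift of $Q$, and put*
$$v=\frac1n+(1-\lambda)^2\sum_{i:\,m_i>0}\frac{p_i^2}{m_i}.$$
*With probability at least $1-\delta$, even conditionally on the counts $m_i$, every $\epsilon\ge0$ and every $h\in H$ that is $\epsilon$-robust on $S$ satisfy*

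$$
\mathcal L_P(h)\le\epsilon+M\sqrt{\frac{v\kappa}{2}}+\sum_iT(X_i)\,l_S^\lambda(h,X_i). \tag{4}
$$

*This implies (1) whenever $v\le4/n$, and in particular whenever every nonzero $m_i$ is at least $(1-\lambda)^2n/3$.*

*Proof.* Condition on the region of each source point. This fixes $v$ and $r=\sqrt{v\kappa/2}$. The sample points remain independent, and the class of each point of $S_i$ has distribution $\tau_i$. For a function $u$ on $Z$ that is constant on cells, let $u_i$ be its vector of values over $X_i$, and set
$$B(u)=\sum_iT(X_i)\,E_{\lambda,\sigma_i}(u_i).$$

First let $u$ take values in $\{0,1\}$. Define $g:X\to[0,1]$ by $g=E_{\lambda,\sigma_i}(u_i)$ on $X_i$, so that $B(u)$ is the average of $g$ over $T$. In a region with $p_i>0$, the shift assumption and (3) give
$$E_{\rho_i}u_i\le E_{\lambda,\sigma_i}(u_i)+(1-\lambda)\big(E_{\tau_i}u_i-E_{\sigma_i}u_i\big),$$
where the last term is omitted if $m_i=0$, since then $\sigma_i=\rho_i$. Multiplying by $p_i$ and summing,

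$$
E_Pu-B(u)\le\sum_i\sum_{s\in S_i}\frac{(1-\lambda)p_i}{m_i}\big(E_{\tau_i}u_i-u(s)\big)+\sum_{t\in T}\frac1n\big(E_Pg-g(t)\big). \tag{5}
$$

Reveal the points of $S$ and then those of $T$. Since $g$ depends only on $S$, each term has mean zero given the past. It ranges over an interval of length $(1-\lambda)p_i/m_i$ or $1/n$, and the squares of these lengths sum to $v$. By the Hoeffding–Azuma inequality, the right side of (5) exceeds $r$ with probability at most $e^{-2r^2/v}=2^{-K}\delta$. So with probability at least $1-\delta$, all $2^K$ such functions satisfy $E_Pu\le B(u)+r$.

On this event, let $u$ be constant on cells with values in $[0,M]$. Apply the last inequality to $\mathbf 1[u>a]$ and integrate over $a\in[0,M]$. The mean and the maximum in (3) both commute with this integral, so
$$E_Pu\le B(u)+Mr.$$
Take $u=l_i^j(h)$ on $X_i\times Y_j$. Then $B(u)$ is the last term of (4), and $\mathcal L_P(h)\le\epsilon+E_Pu$ by (2). This proves (4). The final assertion follows from $\sum_ip_i^2\le1$. ∎

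The event in the proof does not depend on $h$. The theorem therefore covers the output of any $(K,\epsilon)$-robust algorithm, including one that uses $T$ to minimize the bound. It covers all of $H$ with a single $\epsilon$ when all of $H$ is $\epsilon$-robust, and otherwise covers each hypothesis at its own level of robustness.

**Remark 1.** Suppose instead that $S$ is fixed and that $\rho_i$ is a λ-shift of $\sigma_i$ whenever $p_i>0$. Then $E_{\rho_i}u_i\le E_{\lambda,\sigma_i}(u_i)$ directly, and the first sum in (5) is not needed. The same proof gives (4) with $v=1/n$, with probability at least $1-\delta$ over $T$. This is (1) with its middle term halved, for every $m$ and $n$.

The condition on the counts in Theorem 1 can be checked from the data. It can also be replaced by a condition on $m$.

**Corollary 1.** *Let $P$ be a λ-shift of $Q$, let $q$ be the smallest nonzero probability of a region under $Q$, and let $N=\min\{n,mq/4\}$. With probability at least $1-\delta$, every $h$ that is $\epsilon$-robust on $S$ satisfies (1) with $N$ in place of $n$ under the square root. In particular, (1) holds as written when $m\ge4n/q$.*

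*Proof.* If $N\le2\kappa$, the middle term is at least $M$ and there is nothing to prove. Otherwise we use the Chernoff bound: a binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. A region of positive source probability has $E\,m_i\ge4N$, so
$$\Pr[m_i<2N]\le e^{-N/2}\le2^{-K}\delta.$$
There are at most $2^{K-1}$ regions, so with probability at least $1-\delta/2$ we have $v\le\frac1n+\frac1{2N}\le\frac2N$. Now apply Theorem 1 with $\delta/2$. This replaces $\kappa$ by $\kappa+\ln2\le2\kappa$, and the middle term of (4) is at most $M\sqrt{2\kappa/N}$. ∎

**Remark 2.** The original proof invokes a sample size polynomial in $1/\epsilon$ and $\log\frac1\delta$ to obtain a $(\lambda+\epsilon)$-shift, and then states its conclusion with $\lambda$. By (3), that replacement can cost up to $M\epsilon$. Corollary 1 covers this regime too: if $\epsilon>0$ and $m\ge8\kappa/(q\epsilon^2)$, it gives (1) with an additional $M\epsilon$, for every $n$.

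## Necessity of the Conditions

In both examples $Y=\{-1,1\}$, each label is a class, there is one region, and the loss is the zero-one loss. Thus $K=2$ and $M=1$.

**Example 1 (the hypothesis must be robust).** Let $X=\{a,b\}$ and let $H$ contain all classifiers. Let $Q$ be the point mass at $(a,1)$ and $P$ the point mass at $(b,1)$, so that $P$ is a $0$-shift of $Q$. The algorithm that always returns the constant classifier $1$ is $(2,0)$-robust. However, the hypothesis with $h(a)=1$ and $h(b)=-1$ has $\mathcal L_P(h)=1$ and $l_S^0(h,X)=0$. It violates (1) with probability one whenever $n>2\kappa$, for every $m$.

**Example 2 (the source sample must be large).** Let $X=Y$, let the label of $x$ be $x$, and let $H$ contain only $h\equiv-1$, which is $0$-robust. Fix $\lambda<1$. Give the label $1$ probability $\frac12$ under $Q$ and $\frac{1+\lambda}2$ under $P$, so that $P$ is a λ-shift of $Q$. If $\sigma$ is the fraction of $S$ labeled $1$, then $l_S^\lambda(h,X)=(1-\lambda)\sigma+\lambda$. Hence

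$$
\mathcal L_P(h)-l_S^\lambda(h,X)=(1-\lambda)\Big(\frac12-\sigma\Big)=\frac{(1-\lambda)W}{2m}, \tag{6}
$$

where $W$ is a sum of $m$ independent uniform signs. We have $EW^2=m$ and $EW^4\le3m^2$. By Cauchy–Schwarz,
$$\tfrac34m\le E\big[W^2\,\mathbf 1[W^2>m/4]\big]\le\sqrt{3m^2\Pr[W^2>m/4]}.$$
By symmetry, $W>\sqrt m/2$ with probability at least $3/32$, and then (6) exceeds $(1-\lambda)/(4\sqrt m)$. For $\delta=1/16$ the middle term of (1) is $\sqrt{12\ln2/n}$. Since $192\ln2<134$, inequality (1) fails with probability greater than $\delta$ whenever
$$m\le(1-\lambda)^2n/134.$$
Theorem 1 proves (1) here whenever $m\ge(1-\lambda)^2n/3$. Its threshold is therefore best possible up to an absolute constant.

A positive $\epsilon$ does not remove the obstruction. In Example 2 take $\lambda=0$ and $0<\epsilon<1$. Append to the input a bit $b$ that is $0$ under $Q$ and $1$ under $P$, keep a single region, and let the loss of $h$ be $(1-\epsilon)\mathbf 1[y=1]+\epsilon b$. Then $h$ is $\epsilon$-robust and
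$$\mathcal L_P(h)-\epsilon-l_S^0(h,X)=\frac{(1-\epsilon)W}{2m}.$$
As before, (1) fails with probability greater than $\delta=1/16$ whenever $m\le(1-\epsilon)^2n/134$. So no source sample size that is independent of $n$ yields (1) without an additional term such as the one in Remark 2.
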